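\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{tikz}
\usetikzlibrary{arrows.meta}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\indep}{\perp \!\!\! \perp}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\J}{\mathcal J}
\newcommand{\G}{\mathcal G}

\title{Proximal Identification of Hidden Mediation Effects\\ When Treatment Distorts the Proxy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Randomized interventional effects through a hidden mediator, such as unblinding in a trial, can be identified from two proxies. The available result requires that treatment and any treatment-induced confounder have no direct effect on the outcome proxy. We show that both may act on this proxy through arbitrary unknown order-preserving transformations. For a categorical mediator, no further assumption is needed: a rank transformation computed from the observed law turns the distorted proxy into a valid one. The proxy may affect the outcome, and its distribution in each treatment arm is unrestricted. We characterize exactly the groups of transformations under which identification holds, and show that the order-preserving group cannot be enlarged. For a general mediator, we give an observable sufficient condition that contains the existing theorem and covers a class of bounded additive errors; identification can fail with Gaussian errors. With a scalar outcome proxy, and discrete covariates and treatment proxy, a rank-based estimator converges at the root-$n$ rate without smoothness conditions. These results also identify cross-trial direct effects when trials record the proxy on different scales.
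\end{abstract}

\section{Introduction}
\label{s:intro}

The Meis and PROLONG trials reached different conclusions about the same treatment for recurrent preterm birth. \citet{xu2026} asked whether unblinding could explain the difference. They treated unblinding as a hidden mediator $M$ between treatment $A$ and outcome $Y$, with injection site reactions as a treatment proxy $Z$ and medication prescriptions as an outcome proxy $W$. Building on \citet{miao2018} and \citet{ghassami2025}, their Theorem 3 identifies the randomized interventional effects of \citet{vanderweele2014} in the presence of baseline covariates $X$ and a measured treatment-induced confounder $L$.

That theorem rests on the exclusion restriction
\begin{equation}
\label{eq:exclusion}
W\indep(A,L,Z)\mid M,X,
\end{equation}
under which every difference between arms in the law of $W$ is attributed to the mediator. Its authors list this restriction among their primary limitations, because treatment may cause the complications for which the medications are prescribed. A violation can produce any amount of bias. For example, let $M$ be binary and unaffected by treatment, and let $Y=M$ and $W=M+\beta A+\varepsilon$, with independent centered noise $\varepsilon$. The indirect effect is zero, but the bridge function $h_1(w)=w-\beta$ gives the value $\beta$.

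Related work does not cover this violation. \citet{zhang2026} and \citet{wu2026} use proxies for a hidden treatment-induced confounder, with the mediator measured. Methods for invalid confounding proxies assume that some of several candidates are valid \citep{yu2025,rakshit2025}, and the bounds of \citet{ghassami2023} address failure of completeness. Methods that recover the entire latent law \citep{hu2008,guo2026} can be applied within each stratum, but they need a third conditionally independent measurement. The outcome cannot serve as one when $W$ affects $Y$, as medications may. In psychometrics, group differences in measurement are usually separated from latent differences by anchor items or sparsity \citep{wallin2026}.

Monotone transformations have been used to relax other invariance assumptions. \citet{athey2006} and \citet{sofer2016} use quantile--quantile maps between variables that share a latent distribution. In our setting the latent distribution differs between arms, and matching quantiles of $W$ would erase the indirect effect. The closest model that we know of is that of \citet{zhang2013}, in which class proportions change together with a location-scale transformation of the features. There the class is observed in one population and the transformation is parametric.

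In this paper, we allow $A$ and $L$ to transform $W$ by unknown order-preserving maps, while $M$ is never observed. In Appendix \ref{app:A}, we prove that the interventional effects remain identified for every categorical mediator, including the binary mediator of \citet{xu2026}. We also identify the cross-trial direct effects that they left open. In Appendix \ref{app:B}, we treat general mediators and determine exactly which groups of transformations can be allowed. In Appendix \ref{app:C}, we construct root-$n$ estimators.

\section{Methods}
\label{s:methods}

\subsection{Setting and Proxy Model}

We observe $(X,A,L,Z,W,Y)$, with $A\in\{0,1\}$. Write $Y(a,m)$ and $M(a)$ for potential outcomes. Let $G_{a\mid X}$ be drawn from the law of $M(a)$ given $X$, independently of all other variables given $X$. The target is
\[
\J(a',a)=\E\{Y(a',G_{a\mid X})\}.
\]
The interventional direct and indirect effects are $\J(1,0)-\J(0,0)$ and $\J(1,1)-\J(1,0)$.

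We replace Equation \eqref{eq:exclusion} by
\begin{equation}
\label{eq:model}
W=T_{A,L,X}(W^*),\qquad W^*\indep(A,L,Z)\mid M,X,
\end{equation}
where $W^*$ is unobserved and the maps $T_{a,l,x}$ are unknown (Figure \ref{fig:dag}). A Borel map $T:\R^d\to\R^d$ is \emph{order-preserving} if its $j$th coordinate depends only on $w_1,\ldots,w_j$ and is strictly increasing in $w_j$. For $d=1$, this means strictly increasing. The identity map gives Equation \eqref{eq:exclusion}.

Any positive density on $\R^d$ can be carried to any other by an order-preserving map \citep{rosenblatt1952}. Thus the law of $W$ in each stratum can be changed at will without changing the law of $M$. For another interpretation, let $M$ be binary and $W$ scalar, with continuous, strictly increasing conditional distribution functions and $W\indep Z\mid A,L,M,X$. Equation \eqref{eq:exclusion} requires each threshold on $W$ to have the same sensitivity and specificity for $M$ in all strata of $(A,L)$. Our model requires only the same receiver operating characteristic (ROC) curve.

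\subsection{Statistical Analysis}
\label{s:analysis}

Fix $X=x$, and call $C=(A,L)$ the stratum. Write $|\mu|$ for the variation of a signed measure and $\|\mu\|$ for its total variation norm. In this norm, define
\begin{equation}
\label{eq:span}
V_c=\overline{\operatorname{span}}\bigl\{\Pr(W\in\cdot\,,\,Z\in N\mid C=c):N\text{ Borel}\bigr\}.
\end{equation}
We say that the observed law has \emph{finite rank} if $\dim V_c<\infty$ for almost every $(c,x)$. Under Equation \eqref{eq:model}, this holds whenever $M$ has finitely many levels. The number of levels need not be known.

To a nonzero finite-dimensional space $V$ of finite signed measures, we attach the \emph{reference distribution}
\begin{equation}
\label{eq:reference}
\lambda[V](N)=\frac{\int_{\{\mu\in V:\|\mu\|\le1\}}|\mu|(N)\,d\mu}{\int_{\{\mu\in V:\|\mu\|\le1\}}\|\mu\|\,d\mu},
\end{equation}
where $d\mu$ is Lebesgue measure on $V$, whose normalization cancels. Attaching a canonical density to a subspace is a familiar device in Banach space theory \citep{lewis1978}.

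For a distribution $\lambda$ on $\R^d$ and $W^\circ\sim\lambda$, the Rosenblatt transform $\rho_\lambda$ has coordinates
\[
\rho_{\lambda,j}(w)=\Pr(W_j^\circ\le w_j\mid W_1^\circ=w_1,\ldots,W_{j-1}^\circ=w_{j-1}).
\]
Our corrected proxy is the \emph{reference rank}
\begin{equation}
\label{eq:rank}
U=\rho_{\lambda[V_C]}(W).
\end{equation}
For scalar $W$, it is the percentile of $W$ in the reference distribution of the participant's stratum.

The reason for this choice is that the two pathways from treatment to $W$ act differently on $V_c$. A change in the law of $M$ moves the law of $W$ within this space and leaves the space unchanged. A direct effect on $W$ moves the space itself, and the reference distribution moves with it.

\section{Results}
\label{s:results}

Our main result is Theorem \ref{thm:main}. Keep the assumptions of \citet[Theorem 3]{xu2026}, but replace Equation \eqref{eq:exclusion} by Equation \eqref{eq:model} with order-preserving maps. At every law of finite rank, $U$ is a valid proxy and
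\begin{equation}
\label{eq:main}
\J(a',a)=\iiint \widetilde h_{a'}(u,l,x)\,dF_{U\mid A,X}(u\mid a,x)\,dF_{L\mid A,X}(l\mid a',x)\,dF_X(x),
\end{equation}
where $\widetilde h$ is any outcome bridge for $U$. No genericity condition is involved. Corollary \ref{cor:trials} gives the corresponding result across trials.

Theorem \ref{thm:general} allows any mediator and any group $\G$ of transformations. It gives identification whenever $V_c$ has no nontrivial symmetry in $\G$, which is a property of the observed law. For the trivial group, it reduces to the theorem of \citet{xu2026}. Theorem \ref{thm:bounded} verifies the condition for a bounded continuous mediator under a class of bounded additive errors of unknown law. Some condition is needed beyond finite rank: in a Gaussian example, $\J(1,0)$ can be any real number.

Theorem \ref{thm:exact} shows that a group $\G$ permits identification at every law of finite rank if and only if none of its elements has an eigenmeasure with eigenvalue other than one. By Corollary \ref{cor:maximal}, every group strictly containing the order-preserving bijections of $\R^d$ fails this condition.

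Finally, for scalar $W$ and finitely supported $(X,L,Z)$, Theorem \ref{thm:rate} gives an estimator with error $O_p(n^{-1/2})$. It uses neither density estimates nor the number of mediator levels. If $W$ is recorded in stratum-specific bins of probability at most $\delta_n\to0$, the error is $O_p(n^{-1/2}+\delta_n)$. Proposition \ref{prop:binary} gives a closed-form, asymptotically normal estimator for binary $M$ and $Z$.

\section{Discussion}
\label{s:discussion}

For a categorical hidden mediator, identification requires only that treatment and the intermediate confounder preserve the ordering of the outcome proxy. Within this larger model, the original exclusion restriction becomes an observable property: it holds exactly when $V_c$ does not depend on $c$.

The gain requires a graded proxy, such as a dose or a laboratory value. A strictly increasing map only relabels a binary variable, so our results do not relax the assumptions for the prescription indicators used by \citet{xu2026}, and we have not reanalyzed the trials. We also retain completeness, existence of a bridge, and the exclusion restrictions on $Z$.

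The estimation results are uniform over the transformations but not over weak proxies. Identification uses the shape of the conditional distributions of $W$, so the constants can be large when $W$ carries little information about $M$. Efficient estimation, and estimation with continuous covariates, remain open.

\begin{figure}[htbp]
\centering
\begin{tikzpicture}[>=Latex,thick,
 box/.style={draw,rounded corners,minimum size=9mm}]
\node[box] (A) at (0,0) {$A$};
\node[box] (Z) at (2.2,0) {$Z$};
\node[box,dashed] (M) at (4.4,0) {$M$};
\node[box,dashed] (V) at (6.6,0) {$W^*$};
\node[box] (W) at (8.8,0) {$W$};
\node[box] (Y) at (11,0) {$Y$};
\node[box] (L) at (4.4,2.2) {$L$};
\foreach \s/\t in {A/Z,Z/M,M/V,V/W,W/Y,A/L,L/Z,L/M}
 \draw[->] (\s)--(\t);
\draw[->] (L) to[bend left=12] (Y);
\draw[->] (A) to[bend right=30] (M);
\draw[->] (M) to[bend right=28] (Y);
\draw[->] (A) to[bend right=42] (Y);
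\draw[->,red] (A) to[bend right=36] (W);
\draw[->,red] (L)--(W);
\end{tikzpicture}
\caption{A graph compatible with our model, with $X$ omitted. Dashed nodes are unobserved. The red arrows are excluded by Equation \eqref{eq:exclusion} and allowed by Equation \eqref{eq:model}.}
\label{fig:dag}
\end{figure}

\clearpage
\appendix

\section{Appendix A}
\label{app:A}

\subsection{Additional notation and assumptions}

All variables take values in standard Borel spaces, and $\mathcal W$ is the space of $W$ and $W^*$. A parameter is \emph{identified} at a law if it has the same value under every law in the model with the same observed distribution. Let $\mathcal T$ be a specified class of injective Borel maps from $\mathcal W$ to itself.

\begin{assumption}
\label{as:causal}
For each $a$ and $m$,
\begin{enumerate}[(i)]
\item Consistency: $M=M(a)$ on $\{A=a\}$, and $Y=Y(a,m)$ on $\{A=a,M=m\}$.
\item Exchangeability: $\{Y(a,m),M(a)\}\indep A\mid X$ and $Y(a,m)\indep M\mid A=a,L,X$.
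\item Positivity: almost surely, $\Pr(A=a\mid X)>0$ and $f_{M\mid A,L,X}(m\mid A,L,X)>0$, where densities are taken with respect to a fixed $\sigma$-finite measure.
\end{enumerate}
\end{assumption}

\begin{assumption}
\label{as:proxy}
The proxies satisfy the following conditions.
\begin{enumerate}[(i)]
\item Proxy structure: $Y\indep Z\mid A,L,M,X$, and Equation \eqref{eq:model} holds for a jointly measurable family of maps $T_{a,l,x}\in\mathcal T$.
\item Completeness: for almost every $(a,l,x)$ and every square-integrable $\varphi$,
\[
\E\{\varphi(M)\mid Z,A=a,L=l,X=x\}=0\ \Longrightarrow\ \varphi(M)=0
\]
almost surely under the conditional law given $(a,l,x)$.
\item Outcome bridge: there are functions $h_a$ such that
\[
\E(Y\mid Z,A=a,L,X)=\E\{h_a(W,L,X)\mid Z,A=a,L,X\}.
\]
\end{enumerate}
\end{assumption}

With $\mathcal T=\{\mathrm{id}\}$, these are Assumptions 8 and 9 of \citet{xu2026}. We take $Y$ and all bridge functions to be square-integrable, as is needed to apply completeness. We also take the integrals in the identification formulas to converge absolutely.

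We work at a fixed $X=x$ outside a null set and suppress $x$. Let $\pi$ be the law of $M$ and $\pi_c$ its law given $C=c$. By positivity and Fubini's theorem, $\pi_c$ and $\pi$ are mutually absolutely continuous for almost every $c$. Let $K_m$ be the law of $W^*$ given $M=m$, and put $K\sigma=\int K_m\,\sigma(dm)$. For $c=(a,l)$, write $h_c(w)=h_a(w,l,x)$, and define
\[
\nu_c(m)=\E(Y\mid C=c,M=m),\qquad \theta(c',c)=\int\nu_{c'}\,d\pi_c.
\]
Under Assumption \ref{as:causal}, $\E\{Y(a',m)\}=\int\nu_{(a',l')}(m)\,dF_{L\mid A}(l'\mid a')$, and $M(a)$ has law $\int\pi_{(a,l)}\,dF_{L\mid A}(l\mid a)$. Restoring $x$ gives the formula of \citet{vanderweele2014} in the form
\begin{equation}
\label{eq:gformula}
\J(a',a)=\iiint\theta_x\{(a',l'),(a,l)\}\,dF_{L\mid A,X}(l\mid a,x)\,dF_{L\mid A,X}(l'\mid a',x)\,dF_X(x).
\end{equation}
It therefore suffices to identify $\theta(c',c)$ for almost every pair of strata.

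\subsection{The span of the proxy distributions}

Write $T_*\mu$ for the image of a measure under $T$. An injective Borel map between standard Borel spaces is a Borel isomorphism onto a Borel set. For such a map, $|T_*\mu|=T_*|\mu|$, and $T_*$ is a linear isometry. Define
\[
V=\overline{\{K\sigma:\sigma\text{ is a finite signed measure},\ \sigma\ll\pi\}}.
\]
Part (i) of the next lemma is a version of the known fact that varying the mixing weights reveals the span of the mixture components \citep{henry2014}. Part (ii) is the usual bridge argument \citep{miao2018,ghassami2025}.

\begin{lemma}
\label{lem:span}
Under Assumptions \ref{as:causal}(iii) and \ref{as:proxy}, for almost every $c$ and $c'$,
\begin{enumerate}[(i)]
\item $V_c=(T_c)_*V$, and the law of $W^*$ given $C=c$ is $K\pi_c\in V$;
\item for any outcome bridge, $\theta(c',c)=\int h_{c'}\circ T_{c'}\,d(K\pi_c)$.
\end{enumerate}
\end{lemma}

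\begin{proof}
Let $f_N(m)=\Pr(Z\in N\mid M=m,C=c)$. By Equation \eqref{eq:model},
\[
\Pr(W^*\in\cdot\,,\,Z\in N\mid C=c)=K(f_N\pi_c).
\]
If a bounded $\varphi$ satisfies $\int\varphi f_N\,d\pi_c=0$ for all $N$, then $\E\{\varphi(M)\mid Z,C=c\}=0$, so $\varphi=0$ by completeness. By the Hahn--Banach theorem, the $f_N$ span a dense subspace of $L^1(\pi_c)$. The map $f\mapsto K(f\pi_c)$ is a contraction, and $\pi_c$ is equivalent to $\pi$. Hence the measures $K(f_N\pi_c)$ have closed span $V$. Applying the isometry $(T_c)_*$ gives $V_c=(T_c)_*V$. Taking $N$ to be the whole space gives the rest of (i).

For (ii), the bridge equation and Assumption \ref{as:proxy}(i) give
\[
\E\Bigl\{\nu_{c'}(M)-\int h_{c'}\circ T_{c'}\,dK_M\Bigm|Z,C=c'\Bigr\}=0.
\]
By completeness, $\nu_{c'}(m)=\int h_{c'}\circ T_{c'}\,dK_m$ for $\pi_{c'}$-almost every $m$, and hence for $\pi_c$-almost every $m$. Integrate with respect to $\pi_c$.
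\end{proof}

\begin{lemma}
\label{lem:reference}
Let $V'$ be a nonzero finite-dimensional space of finite signed measures. Every element of $V'$ is absolutely continuous with respect to $\lambda[V']$. For every injective Borel map $T$, $\lambda[T_*V']=T_*\lambda[V']$.
\end{lemma}

\begin{proof}
The function $\mu\mapsto|\mu|(N)$ is a continuous seminorm on $V'$. If its integral over the unit ball is zero, it vanishes identically. This proves the first claim. The linear isometry $T_*$ maps the unit ball of $V'$ onto that of $T_*V'$, and maps Lebesgue measure to a multiple of Lebesgue measure. The second claim follows by changing variables in Equation \eqref{eq:reference} and using $|T_*\mu|=T_*|\mu|$.
\end{proof}

\subsection{Identification of randomized interventional effects}

\begin{theorem}[Outcome-bridge identification with a distorted proxy]
\label{thm:main}
Let $\mathcal W=\R^d$ and let $\mathcal T$ be the class of order-preserving maps. Suppose that Assumptions \ref{as:causal} and \ref{as:proxy} hold and that the observed law has finite rank. Then the reference rank $U$ in Equation \eqref{eq:rank} satisfies
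\[
U\indep(A,L,Z)\mid M,X.
\]
Moreover, the equation
\[
\E(Y\mid Z,A=a,L,X)=\E\{\widetilde h_a(U,L,X)\mid Z,A=a,L,X\}
\]
has a solution, and every solution identifies $\J(a',a)$ by Equation \eqref{eq:main}.
\end{theorem}

\begin{proof}
Put $\lambda=\lambda[V]$ and $\lambda_c=\lambda[V_c]$. We first check measurability. Let $N$ in Equation \eqref{eq:span} run through a countable generating algebra, and keep each measure that is linearly independent of those already kept. This gives a basis of $V_c$ that is measurable in $(c,x)$. Evaluating Equation \eqref{eq:reference} in this basis shows that $\lambda_c$ is a probability kernel. Its conditional distribution and quantile functions thus have jointly measurable versions.

By Lemmas \ref{lem:span} and \ref{lem:reference}, $\lambda_c=(T_c)_*\lambda$. Let $W^\circ\sim\lambda$, so that $T_c(W^\circ)\sim\lambda_c$. The first $j-1$ coordinates of $T_c(W^\circ)$ are an injective Borel function of the first $j-1$ coordinates of $W^\circ$, so they generate the same $\sigma$-field. Given that $\sigma$-field, the $j$th coordinate of $T_c(W^\circ)$ is a strictly increasing function of $W_j^\circ$. Therefore
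\[
\rho_{\lambda_c}\{T_c(w)\}=\rho_\lambda(w)\qquad\text{for $\lambda$-almost every }w.
\]
The law of $W^*$ given $C=c$ belongs to $V$, so it is absolutely continuous with respect to $\lambda$. Hence $U=\rho_\lambda(W^*)$ almost surely. Since $\lambda$ does not depend on $c$, the conditional independence of $U$ follows from that of $W^*$.

For any real random variable $\xi$ with distribution function $F$ and quantile function $F^{-1}$, we have $F^{-1}\{F(\xi)\}=\xi$ almost surely, even when $F$ has jumps. Applying this fact conditionally, one coordinate at a time, gives a map $Q_c$ determined by $\lambda_c$ such that $Q_c\{\rho_{\lambda_c}(w)\}=w$ for $\lambda_c$-almost every $w$. The law of $W$ given $C=c$ belongs to $V_c$, so $W=Q_C(U)$ almost surely. Thus $\widetilde h_c=h_c\circ Q_c$ solves the bridge equation for $U$.

We have shown that Assumption \ref{as:proxy} holds with $U$ in place of both $W$ and $W^*$, and with identity maps. For any solution $\widetilde h$, Lemma \ref{lem:span}(ii) now gives
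\begin{equation}
\label{eq:theta}
\theta(c',c)=\E\{\widetilde h_{c'}(U)\mid C=c\}.
\end{equation}
Substituting in Equation \eqref{eq:gformula} and integrating over $l$ proves Equation \eqref{eq:main}.
\end{proof}

\paragraph{Remarks.}
When $L$ is absent and $Y(a',m)\indep M(a)\mid X$, we have $\J(a',a)=\E\{Y(a',M(a))\}$. Theorem \ref{thm:main} then also relaxes the exclusion restriction of \citet[Theorem 1]{ghassami2025} for natural effects at laws of finite rank.

If $V_c$ does not depend on $c$, then neither does $Q_c$, and $W=Q_C(U)$ satisfies Equation \eqref{eq:exclusion}. The converse is Lemma \ref{lem:span}(i) with identity maps. This proves the equivalence stated in Section \ref{s:discussion}.

\subsection{Identification of direct effects across trials}

Let $S\in\{0,1\}$ index the trial, and suppose that there is no intermediate confounder. \citet[Appendix B.8]{xu2026} introduce
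\[
D_{s,j;t}=\iint d_s(m,x)\,dF_{M\mid A,X,S}(m\mid0,x,j)\,dF_{X\mid S}(x\mid t),
\]
where $d_s(m,x)$ is the treated-minus-control difference in mean outcome given $(M,X,S)=(m,x,s)$. They leave open its identification for $s\ne j$ when $M$ is hidden.

\begin{corollary}
\label{cor:trials}
Suppose that Assumptions \ref{as:causal}(iii) and \ref{as:proxy} hold with $S$ in place of $L$, with order-preserving maps and finite rank. Suppose also that $\Pr(A=a,S=s\mid X)>0$ almost surely for all $a,s$. Then
\[
D_{s,j;t}=\E\bigl[\E\{\widetilde h_1(U,s,X)-\widetilde h_0(U,s,X)\mid A=0,S=j,X\}\bigm|S=t\bigr].
\]
\end{corollary}

\begin{proof}
Equation \eqref{eq:theta} uses only the stated assumptions, with $C=(A,S)$. The inner integral in $D_{s,j;t}$ is $\theta_x\{(1,s),(0,j)\}-\theta_x\{(0,s),(0,j)\}$.
\end{proof}

\section{Appendix B}
\label{app:B}

\subsection{Identification for a general mediator}

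In this appendix, $\mathcal T$ is a group $\G$ of Borel bijections of $\mathcal W$. Call a space $V'$ of measures \emph{rigid} if every $g\in\G$ with $g_*V'=V'$ satisfies $g_*\mu=\mu$ for all $\mu\in V'$. By Lemma \ref{lem:span} and conjugation by $T_c$, the latent space $V$ is rigid if and only if the observed space $V_c$ is.

\begin{theorem}[Outcome-bridge identification under rigidity]
\label{thm:general}
Suppose that Assumptions \ref{as:causal} and \ref{as:proxy} hold with $\mathcal T=\G$, and that $V_c$ is rigid for almost every $(c,x)$. For almost every $c$ and $c'$, there is a $g\in\G$ with $g_*V_c=V_{c'}$, and every such $g$ gives
\[
\theta(c',c)=\E\bigl[h_{c'}\{g(W)\}\mid C=c\bigr].
\]
Consequently, $\J(a',a)$ is identified by Equation \eqref{eq:gformula}.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:span}(i), one choice is $T_{c'}T_c^{-1}$. For any choice $g$, the element $T_{c'}^{-1}gT_c$ of $\G$ maps $V$ onto itself, and therefore fixes $K\pi_c$. The law of $g(W)$ given $C=c$ is thus
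\[
(gT_c)_*K\pi_c=(T_{c'})_*K\pi_c.
\]
Apply Lemma \ref{lem:span}(ii).
\end{proof}

Every space is rigid for $\G=\{\mathrm{id}\}$. In that case, Theorem \ref{thm:general} is Theorem 3 of \citet{xu2026}.

\subsection{Which transformations can be allowed}

\begin{theorem}[Exact condition on the group]
\label{thm:exact}
In the model given by Assumptions \ref{as:causal} and \ref{as:proxy} with $\mathcal T=\G$, the following are equivalent.
\begin{enumerate}[(i)]
\item Each $\J(a',a)$ is identified at every law of finite rank.
\item $\J(1,0)$ is identified in the submodel in which $X$ and $L$ are constant, $Y$ is binary, and $M$ and $Z$ have at most three levels.
\item If $g_*\mu=\zeta\mu$ for some $g\in\G$, some $\zeta\in\mathbb C$, and some nonzero finite complex measure $\mu$, then $\zeta=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (iii), and let $g_*V=V$ with $\dim V<\infty$. All complex eigenvalues of $g_*$ on $V$ equal one. Its powers are bounded because it is an isometry, so it has no nontrivial Jordan block. It is therefore the identity on $V$. Thus $V$ is rigid, and Theorem \ref{thm:general} gives (i). Clearly (i) implies (ii).

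Now suppose that $g_*\mu=\zeta\mu$ with $\mu\ne0$ and $\zeta\ne1$. We construct two laws that contradict (ii). Since $g_*|\mu|=|\zeta||\mu|$, we have $|\zeta|=1$, and $\lambda=|\mu|/\|\mu\|$ is invariant under $g$. Comparing total masses gives $\mu(\mathcal W)=0$.

Let $V^0$ be the real span of the real and imaginary parts of $\mu$. It has dimension $k-1$, where $k\in\{2,3\}$. Its elements have mass zero and bounded densities with respect to $\lambda$. The map $g_*$ preserves $V^0$ and is not the identity on it. Choose $v_1,\ldots,v_k$ that span $V^0$, sum to zero, and are small enough that each $K_m=\lambda+v_m$ is a probability measure. The $K_m$ form a basis of $\R\lambda\oplus V^0$.

Define the matrix $R$ by $g_*Kp=KRp$ for $p\in\R^k$. It is invertible, preserves coordinate sums, and fixes the uniform probability vector. It is not the identity on vectors with sum zero. We can therefore choose linearly independent probability vectors $p_1,\ldots,p_k$ near the uniform vector such that all $p_z$ and $Rp_z$ are positive, and $\bar p=k^{-1}\sum_zp_z$ satisfies $R\bar p\ne\bar p$. Fix $m_0$ with $(R\bar p)_{m_0}\ne\bar p_{m_0}$.

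Let $A$ and $Z$ be independent and uniform on $\{0,1\}$ and $\{1,\ldots,k\}$. Using independent structural errors, draw $M$ as in the following table, and then draw $W^*\sim K_M$. Set $Y(a,m)=aI(m=m_0)$.
\[
\begin{array}{c|cccc}
 & M\mid A=1,Z=z & T_1 & M\mid A=0,Z=z & T_0\\\hline
\text{Model I} & p_z & \mathrm{id} & p_z & g\\
\text{Model II} & p_z & \mathrm{id} & Rp_z & \mathrm{id}
\end{array}
\]
Assumptions \ref{as:causal} and \ref{as:proxy}(i) hold by construction. Completeness holds because both $(p_z)$ and $(Rp_z)$ are bases. Since the $K_m$ are linearly independent, there is a bounded $h_1$ with $\int h_1\,dK_m=I(m=m_0)$ for all $m$. Together with $h_0=0$, it is an outcome bridge.

The two models coincide when $A=1$. When $A=0$, both have $Y=0$, and the law of $W$ given $Z=z$ is $g_*Kp_z=KRp_z$. The observed laws thus agree. However, $\J(1,0)$ equals $\bar p_{m_0}$ in Model I and $(R\bar p)_{m_0}$ in Model II.
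\end{proof}

\begin{corollary}[Maximality of the order-preserving group]
\label{cor:maximal}
The group $\G^\uparrow$ of order-preserving bijections of $\R^d$ satisfies the conditions of Theorem \ref{thm:exact}. No strictly larger group of Borel bijections does.
\end{corollary}

\begin{proof}
The first claim follows from Theorem \ref{thm:main}. Let $\G\supseteq\G^\uparrow$ satisfy condition (iii). No element of $\G$ exchanges two points $w\ne w'$, since $\delta_w-\delta_{w'}$ would then have eigenvalue $-1$.

Say that an ordered pair $(w,w')$ has type $(j,s)$ if $j$ is the first coordinate in which the points differ and $s$ is the sign of $w'_j-w_j$. Translations and lower triangular matrices with positive diagonal generate a subgroup of $\G^\uparrow$ that is transitive on each type. Each $\G$-orbit of pairs of distinct points is therefore a union of types. No orbit equals its reversal, because no two points are exchanged.

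Choose one orbit from each pair of mutually reversed orbits. Their union is a $\G$-invariant relation that contains exactly one of the types $(j,+)$ and $(j,-)$ for each $j$. After reflecting some coordinate axes, this relation is the lexicographic order. Conjugation by these reflections preserves $\G^\uparrow$, so we may assume that $\G$ preserves the lexicographic order.

Two points agree in their first $d-1$ coordinates exactly when the order interval between them contains no uncountable family of disjoint nonempty open intervals. Hence every order automorphism permutes the lines parallel to the last axis, is strictly increasing on each, and induces an automorphism of the lexicographic order on $\R^{d-1}$. By induction, its $j$th coordinate depends only on $w_1,\ldots,w_j$ and is strictly increasing in $w_j$. Thus $\G=\G^\uparrow$.
\end{proof}

\subsection{A continuous mediator with bounded measurement error}

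In this subsection and the next, $\G$ is the group of increasing bijections of $\R$. These maps are homeomorphisms.

\begin{assumption}
\label{as:bounded}
Given $X=x$, $W^*=M+\varepsilon$ with $\varepsilon\indep M$, and there are $b,e\in(0,\infty)$ such that
\begin{enumerate}[(i)]
\item the support of $M$ is $[0,b]$;
\item $\varepsilon$ has a density $k$ that is positive on $(0,e)$ and zero outside $[0,e]$;
\item for some integer $p\ge1$, the $p$th distributional derivative of $k$ on $\R$ is a finite signed measure $\chi$ with $\chi(\{0\})\ne0$.
\end{enumerate}
\end{assumption}

Uniform and truncated normal errors satisfy (iii) with $p=1$, and triangular errors satisfy it with $p=2$. Placing the left endpoints at zero is only a normalization. None of $b$, $e$, $k$, or $p$ needs to be known.

\begin{theorem}[Identification with bounded measurement error]
\label{thm:bounded}
Under Assumptions \ref{as:causal}, \ref{as:proxy}, and \ref{as:bounded}, the space $V$ is rigid. Hence $\J(a',a)$ is identified, even among competing laws that satisfy only Assumptions \ref{as:causal} and \ref{as:proxy}.
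\end{theorem}

\begin{proof}
Identify the elements of $V$ with their Lebesgue densities. Translation is continuous in $L^1$ and $\pi$ has support $[0,b]$, so $k(\cdot-m)\in V$ for every $m\in[0,b]$.

We first describe a general element of $V$. Let $I_p(t)=t^{p-1}I(t>0)/(p-1)!$, so that $k=\chi*I_p$. Write $\chi=\chi(\{0\})(\delta_0-\psi)$, where $\psi$ is carried by $(0,e]$. For large $s$, $\int\exp(-st)\,d|\psi|(t)<1$. The Neumann series then gives a convolution inverse $\chi^{-1}$ on $[0,\infty)$ with finite variation under the weight $\exp(-st)$.

Let $f\in V$, and take $f_n=k*\sigma_n\to f$ in $L^1$, with $\sigma_n\ll\pi$. Then
\[
I_p*\sigma_n=\chi^{-1}*f_n\longrightarrow\Phi:=\chi^{-1}*f
\]
locally in $L^1$. Thus $\sigma_n$ converges as a distribution to $\sigma=\Phi^{(p)}$. This distribution is supported in $[0,b]$, and $f=k*\sigma$.

The theorem of supports states that, for compactly supported distributions, the convex hull of the support of a convolution is the sum of the convex hulls of the supports \citep[Theorem 4.3.3]{hormander1990}. For each nonzero $f\in V$, the hull of its support is therefore a subinterval of $[0,b+e]$ of length at least $e$. It follows that the minimal closed intervals carrying a nonzero element of $V$ are exactly $[m,m+e]$, $m\in[0,b]$.

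Suppose that $g\in\G$ and $g_*V=V$. Then $g$ permutes these intervals in an increasing manner, so
\begin{equation}
\label{eq:periodic}
g(0)=0,\qquad g(m+e)=g(m)+e\quad(0\le m\le b).
\end{equation}
In particular, $g_*$ maps the space $V'$ of elements of $V$ carried by $[0,e]$ onto itself. For $f\in V'$, the theorem of supports shows that $\sigma$ is supported at zero. It is thus a finite linear combination of derivatives of $\delta_0$. Their orders are less than $p$, because $I_p*\sigma=\Phi$ is locally integrable. Hence $\dim V'\le p$.

By Lemma \ref{lem:reference}, $\lambda[V']$ is invariant under $g$, so its distribution function $\Lambda$ satisfies $\Lambda\circ g=\Lambda$. Since $k\in V'$, the same lemma shows that $\Lambda$ is strictly increasing on $[0,e]$. Thus $g$ is the identity on $[0,e]$. Repeated use of Equation \eqref{eq:periodic} extends this to $[0,b+e]$, which carries all of $V$. So $V$ is rigid, and Theorem \ref{thm:general} applies.
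\end{proof}

\subsection{Failure to identify the effects with Gaussian errors}

Finite rank cannot simply be omitted from Theorem \ref{thm:main}. Let $X$ and $L$ be constant. Let $A$ be a fair coin and $Z,\varepsilon_M,\varepsilon_W$ standard normal, all independent. For $\beta\in\R$, set
\begin{align*}
M(a)&=Z+(1-a)\beta+\varepsilon_M, & Y(a,m)&=am,\\
W^*&=M+\varepsilon_W, & W&=W^*-(1-A)\beta.
\end{align*}
Assumptions \ref{as:causal} and \ref{as:proxy} hold, because the normal location family is complete and $h_a(w)=aw$ is a bridge. The observed variables $W=Z+\varepsilon_M+\varepsilon_W$ and $Y=A(Z+\varepsilon_M)$ do not involve $\beta$, whereas $\J(1,0)=\beta$.

\section{Appendix C}
\label{app:C}

\subsection{Estimation from within-stratum ranks}

Throughout this appendix, Assumptions \ref{as:causal} and \ref{as:proxy} hold, $W$ is scalar, the maps $T_c$ are strictly increasing, and $(X,L,Z)$ has finite support. Completeness then forces $M$ to have finitely many levels. We observe $n$ independent copies of the data and consider only cells of positive probability.

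Define the following vectors, indexed by the levels of $Z$ in stratum $c$:
\begin{gather*}
F_c(w)=\{\Pr(W\le w\mid Z=z,C=c)\}_z,\\
y_c=\{\E(Y\mid Z=z,C=c)\}_z,\qquad p_c=\{\Pr(Z=z\mid C=c)\}_z.
\end{gather*}
The probability--probability curve of the stratum, with its jumps filled in, is
\[
\Gamma_c=\{(1-t)F_c(w-)+tF_c(w):w\in[-\infty,\infty],\ t\in[0,1]\}.
\]
Its points are ordered coordinatewise, and their coordinate sum parametrizes it continuously by an interval. Thus $\Gamma_c$ is an arc from $0$ to $(1,\ldots,1)$.

Let hats denote empirical versions, $d_H$ the Euclidean Hausdorff distance, and $\|\cdot\|_F$ the Frobenius norm. For a penalty $\tau>0$, minimize over all matrices $B$ of the appropriate size to obtain
\begin{equation}
\label{eq:estimator}
\widehat B\in\arg\min_B\bigl\{d_H(\widehat\Gamma_c,B\widehat\Gamma_{c'})+\tau\|B\|_F\bigr\},
\qquad
\widehat\theta(c',c)=\widehat p_c^{\top}\widehat B\,\widehat y_{c'}.
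\end{equation}
A minimizer exists because the objective is continuous and coercive. Define $\widehat\J(a',a)$ by substituting $\widehat\theta$ and the empirical frequencies in Equation \eqref{eq:gformula}. The estimator uses $W$ only through its within-stratum ranks, so it is unchanged if $W$ is replaced by $W^*$.

The rate follows from a linear stability bound that holds for every arc. The last step of its proof uses the escape property of matrix powers, familiar from Hilbert's fifth problem \citep{tao2014}.

\begin{lemma}
\label{lem:stability}
Let $\Gamma$ be an arc that has $0$ as an endpoint and spans a Euclidean space $\mathcal E$. There is a $\kappa>0$ such that $d_H(\Gamma,R\Gamma)\ge\kappa\|R-I\|$ for every linear map $R:\mathcal E\to\mathcal E$, where $\|\cdot\|$ is the operator norm.
\end{lemma}

\begin{proof}
Put $d(R)=d_H(\Gamma,R\Gamma)$, and suppose first that $d(R)=0$. Then $R$ is invertible, since $\Gamma$ spans $\mathcal E$. It restricts to a homeomorphism of the arc that fixes an endpoint, so it preserves the order along the arc. Each orbit $(R^j\gamma)_{j\ge0}$ with $\gamma\in\Gamma$ is therefore monotone and convergent. Hence $R^j$ converges to a map $R_\infty$ with $RR_\infty=R_\infty$. By continuity, $R_\infty\Gamma=\Gamma$. Thus $R_\infty$ is invertible and $R=I$.

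The function $d$ is continuous and satisfies $d(R)\ge\sup_{\gamma\in\Gamma}\|R\gamma\|-\sup_{\gamma\in\Gamma}\|\gamma\|$. The first supremum is a norm in $R$, so $d$ grows at least linearly. By compactness, there is a $\kappa'>0$ such that $d(R)\ge\kappa'\|R-I\|$ whenever $\|R-I\|\ge1/8$.

Finally, let $\eta=\|R-I\|\in(0,1/8)$ and $q=\lfloor1/(2\eta)\rfloor$, so that $1/4\le q\eta\le1/2$. The binomial expansion gives
\[
\|R^q-I\|\ge q\eta-\{\exp(q\eta)-1-q\eta\}\ge q\eta/2\ge1/8.
\]
Since $\|R^j\|\le\exp(1/2)<2$ for $j\le q$,
\[
\kappa'q\eta/2\le d(R^q)\le\sum_{j=0}^{q-1}d_H(R^j\Gamma,R^{j+1}\Gamma)\le2q\,d(R).
\]
The claim holds with $\kappa=\kappa'/4$.
\end{proof}

\begin{theorem}[Root-$n$ estimation and stability]
\label{thm:rate}
There are constants $\kappa_0,\kappa_1>0$, depending on the law, with the following property. If the curves and vectors used in Equation \eqref{eq:estimator} are within distance $\epsilon$ of their population values, and $2\epsilon\le\tau\le\kappa_0$, then
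\[
|\widehat\theta(c',c)-\theta(c',c)|\le\kappa_1\epsilon.
\]
In particular:
\begin{enumerate}[(i)]
\item If $\tau_n\to0$ and $\sqrt n\,\tau_n\to\infty$, then $\widehat\J(a',a)-\J(a',a)=O_p(n^{-1/2})$.
\item Suppose that $W$ is recorded only in finitely many ordered bins, which may depend on $(c,x,n)$, each with probability at most $\delta_n$ given any $(z,c,x)$. If $\tau_n\to0$ and $\tau_n/(n^{-1/2}+\delta_n)\to\infty$, the estimator computed from the bins has error $O_p(n^{-1/2}+\delta_n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Gamma$ be the filled curve of the distribution functions of the $K_m$. Let $P_c$ be the matrix with $(z,m)$ entry $\Pr(M=m\mid Z=z,C=c)$. It has full column rank by completeness. Since $T_c$ preserves weak and strict inequalities, $P_c\Gamma\subseteq\Gamma_c$. Both sets are arcs with the same endpoints, so they are equal. Thus
\[
\Gamma_c=P_c\Gamma,\qquad y_c=P_c\nu_c,\qquad \pi_c=P_c^\top p_c.
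\]
If $v$ is orthogonal to $\Gamma$, then $\sum_mv_mK_m=0$. The identity $\nu_{c'}(m)=\int h_{c'}\circ T_{c'}\,dK_m$ then gives $v^\top\nu_{c'}=0$. Hence $\nu_{c'}\in\operatorname{span}\Gamma$.

Let $\mathcal E_c=\operatorname{span}\Gamma_c$, let $\Pi$ be the orthogonal projection onto $\mathcal E_{c'}$, and put $B_0=P_cP_{c'}^+\Pi$, where $P_{c'}^+$ is a left inverse of $P_{c'}$. Then $B_0$ restricts to an isomorphism from $\mathcal E_{c'}$ to $\mathcal E_c$, and
\[
B_0\Gamma_{c'}=\Gamma_c,\qquad \Pi y_{c'}=y_{c'},\qquad \theta(c',c)=p_c^\top B_0y_{c'}.
\]

For any $B$, define $R$ on $\mathcal E_c$ by $RB_0=B\Pi$. Write $R=R_1+R_2$, with values in $\mathcal E_c$ and $\mathcal E_c^\perp$ respectively. Orthogonal projections do not increase distances, so
\[
d_H(\Gamma_c,B\Gamma_{c'})\ge\max\Bigl\{d_H(\Gamma_c,R_1\Gamma_c),\ \sup_{\gamma\in\Gamma_c}\|R_2\gamma\|\Bigr\}.
\]
Lemma \ref{lem:stability} applies to the first term, and the second is a norm in $R_2$. Since $B\Pi-B_0=(R-I)B_0$, there is a $\kappa>0$ such that
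\begin{equation}
\label{eq:stability}
d_H(\Gamma_c,B\Gamma_{c'})\ge\kappa\|B\Pi-B_0\|_F\qquad\text{for all }B.
\end{equation}

Put $b_0=\|B_0\|_F$, $\widehat b=\|\widehat B\|_F$, and $D=\|\widehat B\Pi-B_0\|_F$. Replacing the curves by their estimates changes the left side of Equation \eqref{eq:stability} by at most $\epsilon(1+\|B\|_F)$. Comparing the objective at $\widehat B$ and at $B_0$ therefore gives
\[
\kappa D+(\tau-\epsilon)\widehat b\le2\epsilon+(\tau+\epsilon)b_0.
\]
As $\tau\ge2\epsilon$, this implies $\widehat b\le2+3b_0$. As $\widehat b\ge\|\widehat B\Pi\|_F\ge b_0-D$, it also implies $(\kappa-\tau)D\le2\epsilon(1+b_0)$. With $\kappa_0=\kappa/2$, we obtain $D\le4\epsilon(1+b_0)/\kappa$. The deterministic bound now follows from
\[
\widehat\theta-\theta=(\widehat p_c-p_c)^\top\widehat B\widehat y_{c'}
+p_c^\top\widehat B(\widehat y_{c'}-y_{c'})
+p_c^\top(\widehat B\Pi-B_0)y_{c'}.
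\]

For (i), $d_H(\widehat\Gamma_c,\Gamma_c)\le\sup_w\|\widehat F_c(w)-F_c(w)\|=O_p(n^{-1/2})$ by the Dvoretzky--Kiefer--Wolfowitz inequality. The finitely many cell means and frequencies converge at the same rate. For (ii), binning replaces subarcs of $\Gamma_c$ by their chords, and each coordinate varies by at most $\delta_n$ on each such subarc. This adds $O(\delta_n)$ to $\epsilon$. In both cases, $2\epsilon\le\tau_n\le\kappa_0$ with probability tending to one.
\end{proof}

\subsection{Estimation and inference for a binary mediator}

Suppose in addition that $M$ and $Z$ are binary and that $W$ has a continuous distribution in each stratum. Let $H_c$ be the distribution function of $W$ given $C=c$, and let $\Delta_c=F_{c,1}-F_{c,0}$ be the difference between the two coordinates of $F_c$. Define
\[
\alpha_c=\int\Delta_c\,dH_c,\qquad \beta_c=\int\Delta_c^2\,dH_c,\qquad \gamma_c=\int H_c\Delta_c\,dH_c.
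\]

\begin{proposition}
\label{prop:binary}
If the area under the ROC curve of $W^*$ for $M$ differs from $1/2$ at each $x$, then $\alpha_c\ne0$, $\beta_c>0$, and
\[
\theta(c',c)=\E(Y\mid C=c')+(y_{c',1}-y_{c',0})\,\frac{2\alpha_{c'}}{\beta_{c'}}\left(\frac{\gamma_c}{\alpha_c}-\frac{\gamma_{c'}}{\alpha_{c'}}\right).
\]
The empirical plug-in estimator of $\J(a',a)$ based on this formula is root-$n$ consistent and asymptotically normal.
\end{proposition}

\begin{proof}
The three integrals are invariant under $T_c$, so we compute them for $W^*$. Let $F_m^*$ be the distribution function of $K_m$, which is continuous, and put $\Delta=F_1^*-F_0^*$. Let $q_c=\Pr(M=1\mid C=c)$ and
\[
s_c=\Pr(M=1\mid Z=1,C=c)-\Pr(M=1\mid Z=0,C=c).
\]
Completeness gives $s_c\ne0$, and we have $H_c=F_0^*+q_c\Delta$ and $\Delta_c=s_c\Delta$.

Put $\alpha=\int\Delta\,dF_0^*$, $\beta=\int\Delta^2\,dF_0^*$, and $\gamma=\int F_0^*\Delta\,dF_0^*$. The area under the ROC curve is $1/2-\alpha$, so $\beta\ge\alpha^2>0$. Since $\Delta$ is continuous and vanishes at $\pm\infty$, integration by parts gives
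\[
\int\Delta\,d\Delta=\int\Delta^2\,d\Delta=0,\qquad \int F_0^*\Delta\,d\Delta=-\beta/2.
\]
Consequently,
\[
\alpha_c=s_c\alpha,\qquad \beta_c=s_c^2\beta,\qquad \gamma_c=s_c(\gamma+q_c\beta/2).
\]
Also $y_{c',1}-y_{c',0}=s_{c'}\{\nu_{c'}(1)-\nu_{c'}(0)\}$. The second term in the stated formula therefore equals $\{\nu_{c'}(1)-\nu_{c'}(0)\}(q_c-q_{c'})$, which is $\theta(c',c)-\E(Y\mid C=c')$.

The plug-in estimator is a smooth function of finitely many sample means with finite variance and V-statistics of degree at most three with bounded kernels. Each V-statistic differs from its U-statistic by $O(n^{-1})$. U-statistics with square-integrable kernels are jointly asymptotically normal at the root-$n$ rate \citep{hoeffding1948}, and the delta method completes the proof.
\end{proof}

\end{document}
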